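\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{THEOREM}
\newtheorem{proposition}{PROPOSITION}
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fin}{\ \rule{2mm}{2mm}}
\begin{document}

\title{Sharp controllability conditions for the Heat equation under a scalar multiplicative control with mobile support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fern\'andez and Khapalov proved that the Dirichlet Heat equation on $(0,1)$ can be steered from any nonzero nonnegative state to a neighborhood of any nonnegative state. Their control depends on space and time, and it acts in an interval of length $l$ whose motion is adapted to the data. We prescribe an arbitrary continuous motion on $[0,T)$ and reduce the multiplicative control to one function of time. The same controllability property then holds if and only if $l\le 1/2$ and the interval comes arbitrarily close to both ends of the domain as $t\to T$. For controls depending on space and time, the second condition alone is necessary and sufficient.

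In a bounded Lipschitz domain of any dimension, we consider a ball whose motion can be chosen within an open connected set of positions. A scalar control suffices if and only if the corresponding spheres cover a dense subset of the domain. In that case one smooth motion on $[0,T)$ serves for all the data. Along it, every nonnegative integrable state is attained exactly, as an $L^1$ limit at time $T$, by a control that may be unbounded near $T$.
\end{abstract}

{\bf AMS(MOS) subject classifications.} 35K05, 35K20, 93B05.

\section{Problem setting}

This paper is concerned with the Heat equation controlled through a set of fixed shape that moves in time. We ask which motions give nonnegative controllability, and whether the control needs to vary in space at all.

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected open set with Lipschitz boundary, $T>0$ and $Q_T=\Omega\times(0,T)$. We fix an open ball $B$ and a nonempty open connected set $P\subset\mathbb R^d$ of positions. The characteristic function of $\Omega\cap(\rho+B)$ is denoted by $\chi_\rho$. A {\em motion} is a measurable map $r:[0,T)\to\overline P$. The {\em one-dimensional case} will always mean
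\[
\Omega=(0,1),\qquad B=(0,l),\qquad P=(0,1-l),\qquad 0<l<1,
\]
so that the support at time $t$ is $(r(t),r(t)+l)$. With $y=0$ on $\partial\Omega\times(0,T)$ and $y(0)=y_0\in L^2(\Omega)$, we consider in $Q_T$ the systems
\begin{align}
y_t&=\Delta y+u(x,t)\,\chi_{r(t)}(x), & u&\in L^2_+(Q_T),\tag{S1}\\
y_t&=\Delta y+v(x,t)\,\chi_{r(t)}(x)\,y, & v&\in L^\infty(Q_T),\tag{S2}\\
y_t&=\Delta y+v(t)\,\chi_{r(t)}(x)\,y, & v&\in L^\infty(0,T).\tag{S3}
\end{align}
The subscript $+$ indicates nonnegative functions. Our main interest is (S3), where the reaction rate is the same at all points of the support. Once the motion is given, this is a bilinear system with a single scalar input.

For $i=1,2,3$, let $F_{i,y_0,r}(T)$ be the set of final states $y(T)$ of system (S$i$) when the control varies and $r$ is kept fixed. When the motion is also at our disposal, the reachable set is
\[
F_{i,y_0,mb}(T)=\bigcup_r F_{i,y_0,r}(T).
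\]
If $y_0\ge0$, these sets lie in $L^2_+(\Omega)$ by the maximum principle. The problem is to decide when they are dense in this cone.

Our starting point is Theorem 3 of Fern\'andez and Khapalov \cite{FK}. In the one-dimensional case, it gives the density of $F_{1,0,mb}(T)$, and that of $F_{2,y_0,mb}(T)$ for $0\ne y_0\ge0$, using piecewise constant motions. The motion depends on the data and on the accuracy, and the shape of the target is built into the spatial profile of the control. They also show that a static support does not suffice. Liu \cite{Liu} has recently studied the extension to one-dimensional equations with variable diffusion and, for small data, to quasilinear equations. There too the control depends on $(x,t)$ and the motion is part of the control.

For multiplicative controls depending on $x$ and having static support, see \cite{K,Fl,Ou}. Duca, Pozzoli and Urbani \cite{DPU} obtain approximate controllability between positive states on a torus with several scalar controls, whose smooth static profiles satisfy a saturation condition. Pouchol, Tr\'elat and Zhang \cite{PTZ} use nonnegative additive controls that are constant on their support, but the shape of that support is free. Stabilization by one moving additive actuator is proved in \cite{AKR}. We do not know of earlier controllability criteria for (S3), or for (S1) and (S2) with a general prescribed motion.

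Several ideas below come from these and other works. Short intense pulses are a standard tool of multiplicative control \cite{K}. Placing a short free evolution between two opposite pulses is the conjugation device of \cite{DN,DPU}. For a smooth profile it produces the square of the gradient; for our discontinuous profile it will produce point sources at the edges of the support. Imitating several actuators by one fast actuator appears in \cite{AKR}. Finally, we test the invariance of a closed set on its normal vectors, as in the theorem of Bony \cite{Bo}; see also \cite{CLSW}.

\section{Main results}

We begin with an obstruction, from which all our necessary conditions follow. It is a local version of the adjoint argument in \cite[Section 3.1]{FK}; compare also \cite[Theorem B]{PTZ}. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $L^2(\Omega)$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$.

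\begin{theorem}[{\bf Lack of controllability}]\label{T1}
Let $O\subset\Omega$ be an open ball and $0\le s<T$. There exist $y_d\in L^2_+(\Omega)$ and $\kappa>0$ such that $\|y(T)-y_d\|\ge\kappa$ for every nonnegative $y\in C([s,T];L^2(\Omega))$ that satisfies $y_t=\Delta y+c(t)y$ in $O\times(s,T)$ for some $c\in L^\infty(s,T)$.
\end{theorem}

In one dimension we obtain a complete answer for every continuous motion. It involves the {\em sweeping condition}
\begin{equation}\label{sw}
\liminf_{t\to T}r(t)=0,\qquad \limsup_{t\to T}r(t)=1-l .
\end{equation}

\begin{theorem}[{\bf Controllability along a prescribed motion}]\label{T2}
In the one-dimensional case, let $r:[0,T)\to[0,1-l]$ be continuous and let $y_0\in L^2_+(0,1)$, $y_0\not\equiv0$.
\begin{itemize}
\item[a)] Each of the sets $F_{1,0,r}(T)$ and $F_{2,y_0,r}(T)$ is dense in $L^2_+(0,1)$ if and only if \eqref{sw} holds.
\item[b)] The set $F_{3,y_0,r}(T)$ is dense in $L^2_+(0,1)$ if and only if \eqref{sw} holds and $l\le1/2$.
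\end{itemize}
\end{theorem}

For example, $r(t)=(1-l)\sin^2(1/(T-t))$ satisfies \eqref{sw}. No rate of oscillation is required, and no regularity beyond continuity. Theorem 3 of \cite{FK} is recovered from a) by switching the control off near $T$ and approximating $r$ by step functions.

Part b) has no additive counterpart. Indeed, let $u=u(t)\ge0$ and $y_0=0$ in (S1). Then $\|y(T)\|_\infty\le\int_0^Tu\,dt\le C\langle y(T),\sin\pi x\rangle$ with $C=C(l,T)$, which rules out density. So the substitution $v=u/y$ used in \cite{FK} cannot give b).

In any dimension, the relevant set is the one covered by the {\em edge} of the support,
\[
E=\Omega\cap\bigcup_{\rho\in P}(\rho+\partial B).
\]

\begin{theorem}[{\bf Scalar control in any dimension}]\label{T3}
If $E$ is not dense in $\Omega$, then $F_{3,y_0,mb}(T)$ is not dense in $L^2_+(\Omega)$ for any $y_0\in L^2_+(\Omega)$.

If $E$ is dense in $\Omega$, there is a motion $r\in C^\infty([0,T);P)$, depending only on $\Omega,B,P,T$, such that for every $y_0\in L^2_+(\Omega)$, $y_0\not\equiv0$:
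\begin{itemize}
\item[a)] $F_{3,y_0,r}(T)$ is dense in $L^2_+(\Omega)$;
\item[b)] for every $y_d\in L^1_+(\Omega)$ there is $v\in L^\infty_{loc}([0,T))$ such that the solution of (S3) extends to $y\in C([0,T];L^1(\Omega))$ with $y(T)=y_d$.
\end{itemize}
Under the same density assumption, and with the motion free:
\begin{itemize}
\item[c)] for every $y_0\in L^2(\Omega)$, of any sign, $F_{3,y_0,mb}(T)$ has the same closure in $L^2(\Omega)$ as the set of final states of $y_t=\Delta y+w(x,t)y$, $y(0)=y_0$, with arbitrary $w\in L^\infty(Q_T)$.
\end{itemize}
\end{theorem}

In the one-dimensional case $E=(0,1-l)\cup(l,1)$, and the condition is again $l\le1/2$. For a ball of radius $a$ moving inside a ball of radius $R>a$, it reads $a\le R/2$. If the center may be anywhere in $\Omega$, it holds whenever $2a<\operatorname{diam}\Omega$.

The control in b) cannot be bounded in general, because bounded controls give bounded final states. We claim no bound on the amplitude or on the speed. For $d\ge2$ we do not characterize the individual motions that work.

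We close this section with the classical facts that will be used. Let $S(t)$ be the Dirichlet Heat semigroup. For $t>0$ it is compact in $L^2$, and it is a contraction in $L^1$, $L^2$ and $L^\infty$. Its kernel $G(t,x,x')$ is symmetric, continuous on $(0,\infty)\times\overline\Omega\times\overline\Omega$, and satisfies
\begin{equation}\label{gauss}
0<G(t,x,x')\le(4\pi t)^{-d/2}e^{-|x-x'|^2/4t},\qquad x,x'\in\Omega .
\end{equation}

\begin{theorem}[{\bf Classical tools}]\label{CT}\mbox{}
\begin{itemize}
\item[i)] {\rm(\cite{St}; see also \cite[Chapter 1]{CLSW})} If $K$ is a nonempty closed subset of a Hilbert space, the points having a nearest point in $K$ form a dense set.
\item[ii)] {\rm(\cite[Chapters I and III]{Stein})} Let $\Pi_\sigma(x)=\sigma/(\sigma^2+x^2)$. There is $C$ such that $\|\sup_{\sigma>0}\Pi_\sigma*|f|\,\|_{L^2(\mathbb R)}\le C\|f\|_{L^2(\mathbb R)}$ for all $f\in L^2(\mathbb R)$.
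\item[iii)] {\rm(A case of the product formula of \cite{Ch})} For $g\in L^\infty(\Omega)$ and $\tau>0$, the operators $\big(S(\frac{\tau}{2n})e^{\tau g/n}S(\frac{\tau}{2n})\big)^n$ converge strongly in $L^2(\Omega)$ to $e^{\tau(\Delta+g)}$.
\end{itemize}
\end{theorem}

We will also use the following elementary fact:
\begin{equation}\label{dens}
\text{if $z\in L^2(\Omega)$ and $z>0$ a.e., then $\{e^gz: g\in L^\infty(\Omega)\}$ is dense in $L^2_+(\Omega)$.}
\end{equation}
To approximate $y_d$, truncate $\log(y_d/z)$ at $\pm n$ and use dominated convergence. By dominated convergence again, $g$ may be restricted to any class of which every element of $L^\infty(\Omega)$ is a bounded a.e.\ limit.

\section{Proof of Theorems \ref{T1} and \ref{T2}-a).}

\subsection{Proof of Theorem \ref{T1} and of the necessary conditions.}

We may suppose that $O$ contains the closed ball $\{|x|\le R\}$. The function $\psi(x)=|x|^2(R^2-|x|^2)_+^3$ is of class $C^2$, and $\Delta\psi(0)>0$. As $|x|\uparrow R$,
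\[
\Delta\psi=24|x|^4(R^2-|x|^2)+O\big((R^2-|x|^2)^2\big)>0 .
\]
Since $\psi>0$ for $0<|x|<R$, there is $\beta>0$ such that $\Delta\psi+\beta\psi>0$ for $|x|<R$. Take $\zeta\in C_c^\infty(\{|x|<R\})$ with $\zeta(0)=1$, and put
\[
\varphi(x,t)=e^{\beta t}\big(\psi(x)-\epsilon(t-s)\zeta(x)\big).
\]
For small $\epsilon>0$ we have $\varphi_t+\Delta\varphi\ge0$ in $O\times(s,T)$, $\varphi(\cdot,s)\ge0$ and $\varphi(0,T)<0$.

The function $\tilde y(t)=y(t)\exp(-\int_s^tc)$ is a nonnegative solution of the Heat equation in $O\times(s,T)$. Therefore
\[
\langle\tilde y(T),\varphi(\cdot,T)\rangle=\langle\tilde y(s),\varphi(\cdot,s)\rangle+\int_s^T\langle\tilde y,\varphi_t+\Delta\varphi\rangle\,dt\ge0 .
\]
Thus $y(T)$ lies in the closed half-space $\{f:\langle f,\varphi(\cdot,T)\rangle\ge0\}$. This half-space does not depend on $y$ or $c$, and it does not contain $y_d=\max\{-\varphi(\cdot,T),0\}$.\fin

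\medskip
If \eqref{sw} fails, some interval $O$ is disjoint from the support during a time interval $(s,T)$. Theorem \ref{T1} then applies to the three systems, with $c=0$.

If $E$ is not dense, choose an open ball $O\subset\Omega\setminus E$. It meets no sphere $\rho+\partial B$ with $\rho\in\overline P$, so every $\chi_\rho$ is constant on $O$. Theorem \ref{T1} then applies to (S3), for all motions at once. This includes the one-dimensional case with $l>1/2$. All the negative assertions of Theorems \ref{T2} and \ref{T3} are now proved.

\subsection{Proof of Theorem \ref{T2} for system (S1).}

From here to the end of Section 4, we are in the one-dimensional case and $r$ is continuous and satisfies \eqref{sw}. By the intermediate value theorem,
\begin{equation}\label{visit}
\text{every $\rho\in(0,1-l)$ equals $r(t)$ for some times $t$ arbitrarily close to $T$.}
\end{equation}

The closure of $F_{1,0,r}(T)$ is a convex cone. Given $f\in L^2_+(0,1)$, take $u=f/\delta$ on $(t,t+\delta)$ and $u=0$ at other times. Letting $\delta\to0$, we see that the cone contains $S(T-t)(f\chi_{r(t)})$. By \eqref{visit}, it contains $f\chi_\rho$ for every $\rho\in(0,1-l)$. Finite sums of such functions are dense in $L^2_+(0,1)$.\fin

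\subsection{Proof of Theorem \ref{T2} for system (S2).}

The effect of a short pulse is described by the next result, valid in any dimension.

\begin{proposition}\label{P1}
Let $W_\delta$ be uniformly bounded on $\Omega\times(0,1)$, with $W_\delta\to W$ a.e.\ as $\delta\to0$. Let $y_\delta$ solve the Dirichlet problem for $y_t=\Delta y+\delta^{-1}W_\delta(x,t/\delta)y$ with $y(0)=f$. Then
\[
y_\delta(\delta\theta)\longrightarrow \exp\Big(\int_0^\theta W(\cdot,\theta')\,d\theta'\Big)f\quad\text{in }L^2(\Omega),
\]
uniformly for $\theta\in[0,1]$ and for $f$ in a compact subset of $L^2(\Omega)$.
\end{proposition}

{\bf Proof of Proposition \ref{P1}.} Iteration of Duhamel's formula gives
\begin{multline*}
y_\delta(\delta\theta)=S(\delta\theta)f+\sum_{n\ge1}\int_{0<\theta_1<\dots<\theta_n<\theta}S(\delta(\theta-\theta_n))W_\delta(\theta_n)\cdots\\
\cdots S(\delta(\theta_2-\theta_1))W_\delta(\theta_1)S(\delta\theta_1)f\,d\theta_1\cdots d\theta_n .
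\end{multline*}
The $n$-th term has norm at most $C^n\|f\|/n!$. Take sequences $\delta_k\to0$, $\theta^{(k)}\to\theta$ and $f_k\to f$. The factors $S(\cdot)$ tend strongly to the identity, and $W_{\delta_k}(\theta')\to W(\theta')$ strongly for a.e.\ $\theta'$. By dominated convergence, the $n$-th term tends to $(\int_0^\theta W)^nf/n!$. As the sequences are arbitrary, the convergence is uniform.\fin

\medskip
The following notation applies to either (S2) or (S3). Let $K$ be the closure of the reachable set $F_{i,y_0,r}(T)$, and let $U_v(s',s)$ be the solution operator from time $s$ to time $s'$. For $0\le s<s'\le T$, let $\mathcal A(s,s')$ be the set of bounded operators $A$ on $L^2(0,1)$ such that, for every $f$, the state $Af$ is in the closure of $\{U_v(s',s)f: v\text{ a control}\}$. These sets have four properties.

\begin{itemize}
\item[(A1)] {\em $\mathcal A(s,s')$ is closed under strong limits. If $A\in\mathcal A(s,s')$ and $A'\in\mathcal A(s',s'')$, then $A'A\in\mathcal A(s,s'')$.}

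The first claim is clear. For the second, choose $v'$ with $U_{v'}(s'',s')Af$ close to $A'Af$. Then approximate $Af$ and use the continuity of $U_{v'}(s'',s')$.

\item[(A2)] {\em If $A_n\in\mathcal A(s_n,T)$, $s_n\to T$ and $\sup_n\|A_n\|<\infty$, then $\dist(A_nz,K)\to0$ for every $z\in K$.}

If $z=y(T)$ for a controlled solution $y$, then $A_ny(s_n)\in K$ and $y(s_n)\to z$. The general case follows by density.

\item[(A3)] {\em For $s\le t<s'$ we have $S(s'-t)e^{g\chi_{r(t)}}S(t-s)\in\mathcal A(s,s')$. Here $g\in L^\infty(0,1)$ for (S2), and $g$ is any real constant for (S3).}

Take $v=g/\delta$ on $(t,t+\delta)$ and $v=0$ at other times. Then use Proposition \ref{P1} and the continuity of $r$.

\item[(A4)] {\em For such $g$ and every $\rho\in(0,1-l)$, we have $e^{g\chi_\rho}K\subset K$.}

Take $s_n\to T$ with $r(s_n)=\rho$, and apply (A2) to $A_n=S(T-s_n)e^{g\chi_\rho}$.
\end{itemize}

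Consider now (S2). A bounded function $g$ with compact support in $(0,1)$ is a finite sum of functions $g_j\chi_{\rho_j}$. Since $S(T)y_0\in K$, (A4) gives $e^gS(T)y_0\in K$. As $S(T)y_0>0$, \eqref{dens} yields $K=L^2_+(0,1)$.\fin

\section{Proof of Theorem \ref{T2}-b).}

In this section $K$ and $\mathcal A$ refer to (S3), and $l\le1/2$. Property (A4) is no longer enough, because the functions $\chi_\rho$ do not span a dense subspace: they are orthogonal to every $l$-periodic function of mean zero. Instead, we determine the normal vectors to $K$.

\begin{proposition}\label{P2}
If $z$ is a nearest point of $K$ to $f\in L^2(0,1)$, then $(f-z)z=0$ a.e.\ in $(0,1)$.
\end{proposition}

Let us first deduce the theorem from this proposition.

\subsection{From Proposition \ref{P2} to controllability.}

Let $g\in L^\infty(0,1)$, $m=\|g\|_\infty$ and $\tau>0$. Suppose that $f$ has a nearest point $z\in K$, and put $p=f-z$. Then $\langle p,gf\rangle=\langle p,gp\rangle\le m\|p\|^2$, so
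\[
\dist((1+\tau g)f,K)^2\le\|p+\tau gf\|^2\le(1+2\tau m)\dist(f,K)^2+\tau^2m^2\|f\|^2 .
\]
By Theorem \ref{CT}-i) and continuity, the inequality between the outer terms holds for every $f$. Apply it $n$ times with $\tau=1/n$, starting from $z_0=S(T)y_0\in K$. This gives
\[
\dist\big((1+g/n)^nz_0,K\big)^2\le m^2e^{4m}\|z_0\|^2/n .
\]
Hence $e^gz_0\in K$, and $K=L^2_+(0,1)$ by \eqref{dens}.\fin

\subsection{Auxiliary results.}

We first show that two opposite pulses create point sources at the edges of the support.

\begin{proposition}\label{P3}
Let $0<t<T$ and $\rho=r(t)\in(0,1-l)$. There is a probability measure $\mu_t$ on $\{\rho,\rho+l\}$ such that, for all $c\ge0$ and $0\le s<t<s'\le T$, the operator
\[
f\longmapsto S(s'-s)f+c\int G(s'-t,\cdot,x)\,(S(t-s)f)(x)\,d\mu_t(x)
\]
belongs to $\mathcal A(s,s')$.
\end{proposition}

{\bf Proof of Proposition \ref{P3}.} For small $\theta>0$ write $\chi=\chi_\rho$ and $\chi'=\chi_{r(t+\theta)}$. Consider on $(0,1)^2$ the measure
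\[
(1-\chi'(x))\,G(\theta,x,x')\,\chi(x')\,dx\,dx'=m_\theta\,d\nu_\theta(x,x'),
\]
where $m_\theta$ is its total mass. We claim that $m_\theta\ge c_0\sqrt\theta$ for small $\theta$, with $c_0>0$.

If $r(t+\theta)\ge\rho$, the product $(1-\chi'(x))\chi(x')$ equals $1$ on the square
\[
\rho-\sqrt\theta<x<\rho<x'<\rho+\sqrt\theta .
\]
Otherwise it equals $1$ on the square
\[
\rho+l-\sqrt\theta<x'<\rho+l<x<\rho+l+\sqrt\theta .
\]
By the method of images, $G$ differs from the Gaussian kernel by $o(1)$ as $\theta\to0$, uniformly on compact subsets of $(0,1)^2$. So $G\ge c_0/\sqrt\theta$ on both squares, and the claim follows.

By \eqref{gauss} and the claim, $\nu_\theta(\{|x-x'|>\eta\})\to0$ for each $\eta>0$. If $\chi'(x)=0$, $\chi(x')=1$ and $|x-x'|\le\eta$, then $x$ and $x'$ are within $\eta+|r(t+\theta)-\rho|$ of the same endpoint of $(\rho,\rho+l)$. Hence, along some sequence $\theta\to0$,
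\[
\nu_\theta\rightharpoonup\alpha\,\delta_{(\rho,\rho)}+(1-\alpha)\,\delta_{(\rho+l,\rho+l)}
\]
for some $\alpha\in[0,1]$. We set $\mu_t=\alpha\delta_\rho+(1-\alpha)\delta_{\rho+l}$.

Define $\lambda\ge0$ by $e^\lambda-1=c/m_\theta$. A comparison of kernels shows that
\begin{equation}\label{conj}
e^{-\lambda\chi'}S(\theta)e^{\lambda\chi}=S(\theta)+(e^\lambda-1)(1-\chi')S(\theta)\chi-(1-e^{-\lambda})\chi'S(\theta)(1-\chi).
\end{equation}
Multiply \eqref{conj} by $S(s'-t-\theta)$ on the left and by $S(t-s)$ on the right. By (A1) and (A3), the resulting operator is in $\mathcal A(s,s')$. We apply it to $f$ and examine the three terms.

The first is $S(s'-s)f$. The third tends to zero, since $\chi'S(\theta)(1-\chi)\to\chi(1-\chi)=0$ strongly. The second equals
\[
c\int G(s'-t-\theta,\cdot,x)\,(S(t-s)f)(x')\,d\nu_\theta(x,x').
\]
Because $G$ and $S(t-s)f$ are continuous and bounded there, it converges boundedly and pointwise, hence in $L^2$, to the integral term in the statement. We conclude by (A1).\fin

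\medskip
Each source is proportional to the state, so it is amplified by the earlier sources. The next estimate bounds this interaction, whatever the number of sources and the gaps between their times.

\begin{proposition}\label{P4}
There are absolute constants $\gamma_0,C>0$ with the following property. Let $0\le s<T$. Consider finitely many points $x_i\in(0,1)$, times $t_i\in[\frac{s+T}2,T)$ and weights $w_i\in[0,h_i]$, where $h_i=\sqrt{T-t_i}$. Assume that the intervals $I_i=(x_i-h_i,x_i+h_i)$ are pairwise disjoint. For $0<\gamma\le\gamma_0$ and $f\in L^2(0,1)$, define
\begin{align}
Y_i&=(S(t_i-s)f)(x_i)+\gamma\sum_{k:\,t_k<t_i}G(t_i-t_k,x_i,x_k)\,w_kY_k,\label{Y}\\
Af&=S(T-s)f+\gamma\sum_i G(T-t_i,\cdot,x_i)\,w_iY_i .\label{A}
\end{align}
Then $\|Af-S(T-s)f\|\le C\gamma\|f\|$ and, for all $p\in L^2(0,1)$,
\[
\Big|\langle p,Af-S(T-s)f\rangle-\gamma\sum_iw_i\,(S(t_i-s)f)(x_i)\,(S(T-t_i)p)(x_i)\Big|\le C\gamma^2\|f\|\,\|p\| .
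\]
\end{proposition}

{\bf Proof of Proposition \ref{P4}.} Put $|\xi|_h^2=\sum_ih_i\xi_i^2$. If $\sigma\ge h_i$ and $x\in I_i$, then $\Pi_\sigma(x_i-\cdot)\le3\,\Pi_\sigma(x-\cdot)$. Integrating over the disjoint intervals $I_i$ and using Theorem \ref{CT}-ii), we get
\begin{equation}\label{carl}
\sum_ih_i\,(\Pi_{\sigma_i}*|\phi|)(x_i)^2\le C\|\phi\|_{L^2(\mathbb R)}^2\qquad\text{whenever }\sigma_i\ge h_i .
\end{equation}
By \eqref{gauss}, $G(\sigma^2,x,x')\le C\,\Pi_\sigma(x-x')$. Moreover $t_i-s\ge T-t_i=h_i^2$. So the vectors $Y_i^0=(S(t_i-s)f)(x_i)$ and $p_i=(S(T-t_i)p)(x_i)$ satisfy
\begin{equation}\label{tr}
|Y^0|_h\le C\|f\|,\qquad |(p_i)|_h\le C\|p\| .
\end{equation}

Write \eqref{Y} as $Y=Y^0+\gamma MY$. If $t_k<t_i$, then $t_i-t_k\le h_k^2$ and $|x_i-x_k|\ge h_i+h_k$. For $x\in I_i$ it follows that $h_k^2+(x-x_k)^2\le5(x_i-x_k)^2$, and so
\[
G(t_i-t_k,x_i,x_k)\le\frac{Ch_k}{(x_i-x_k)^2}\le5C\,\Pi_{h_k}(x_k-x).
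\]
Given vectors $\xi$ and $\eta$, let $\phi$ equal $|\eta_i|$ on $I_i$ and $0$ elsewhere. The last inequality and \eqref{carl} give
\[
\Big|\sum_ih_i\eta_i(M\xi)_i\Big|\le C\sum_kh_k|\xi_k|\,(\Pi_{h_k}*\phi)(x_k)\le C|\xi|_h|\eta|_h .
\]
Thus the norm of $M$ for $|\cdot|_h$ is bounded by an absolute constant. If $\gamma_0$ is small, we deduce that $|Y|_h\le C\|f\|$ and $|Y-Y^0|_h\le C\gamma\|f\|$. Finally,
\[
\langle p,Af-S(T-s)f\rangle=\gamma\sum_iw_iY_ip_i .
\]
Both assertions now follow from \eqref{tr} and the Cauchy--Schwarz inequality.\fin

\subsection{Proof of Proposition \ref{P2}.}

Put $p=f-z$ and $q=pz\in L^1(0,1)$.

\medskip
{\bf Step 1.} By (A4), the function $\lambda\mapsto\|f-e^{\lambda\chi_\rho}z\|^2$ has a minimum at $\lambda=0$. Hence
\begin{equation}\label{mean}
\int_\rho^{\rho+l}q\,dx=0\qquad\text{for all }\rho\in(0,1-l).
\end{equation}
Differentiating in $\rho$, we obtain
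\begin{equation}\label{per}
q(\rho+l)=q(\rho)\qquad\text{for a.e. }\rho\in(0,1-l).
\end{equation}

{\bf Step 2.} We show that $q\le0$ a.e.\ in $(0,1-l)$. Otherwise, by \eqref{per}, both $q(\rho)$ and $q(\rho+l)$ are positive for $\rho$ in a set of positive measure.

As $\tau\to0$ we have $S(\tau)z\to z$ and $S(\tau)p\to p$ a.e., since these are Gaussian averages of the odd periodic extensions. So there are $\kappa>0$ and a compact set $Z\subset(0,1-l)$ of positive measure such that
\begin{equation}\label{pos}
(S(\tau)z)(x)\,(S(\tau')p)(x)\ge\kappa\qquad\text{for } x\in Z\cup(Z+l),\quad 0<\tau,\tau'<\kappa .
\end{equation}
Passing to a subset, we may assume that $\operatorname{diam}Z\le l/2$.

Let $s\in(0,T)$ satisfy $T-s<\min\{\kappa,l^2/16\}$. For each $\rho\in Z$, use \eqref{visit} to choose $t(\rho)\in(\frac{s+T}2,T)$ with $r(t(\rho))=\rho$. The open intervals with center $\rho$ and radius $\sqrt{T-t(\rho)}$ cover $Z$. By compactness and Vitali's covering lemma, there is a finite disjoint subfamily whose triples cover $Z$. Denote its centers, times and radii by $\rho_j$, $t_j$ and $h_j$. Then
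\begin{equation}\label{vit}
\sum_jh_j\ge|Z|/6 .
\end{equation}
Since $h_j<l/4$ and $\operatorname{diam}Z\le l/2$, these intervals and their translates by $l$ are all disjoint. The times $t_j$ are distinct, because the positions $\rho_j=r(t_j)$ are distinct.

Fix $\gamma\in(0,\gamma_0]$. Divide $(s,T)$ into intervals, each containing exactly one $t_j$ in its interior. On each of them apply Proposition \ref{P3} with $c=\gamma h_j$, and let $A_s\in\mathcal A(s,T)$ be the composition. By the semigroup property, $A_s$ is the operator \eqref{Y}--\eqref{A} with two sources at each time $t_j$. They are located at $\rho_j$ and $\rho_j+l$. Their weights $h_j\mu_{t_j}(\{\rho_j\})$ and $h_j\mu_{t_j}(\{\rho_j+l\})$ add up to $h_j$.

Proposition \ref{P4} gives $\|A_s\|\le1+C\gamma$. Put $e_s=A_sz-z$ and recall that $S(T-s)z\to z$ as $s\to T$. The same proposition, with \eqref{pos} and \eqref{vit}, gives
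\[
\limsup_{s\to T}\|e_s\|\le C\gamma\|z\|,\qquad
\liminf_{s\to T}\,\langle p,e_s\rangle\ge\frac{\gamma\kappa|Z|}6-C\gamma^2\|z\|\,\|p\| .
\]
By (A2), $\dist(A_sz,K)\to0$. Since $f-A_sz=p-e_s$, we find
\[
\|p\|^2=\dist(f,K)^2\le\liminf_{s\to T}\|p-e_s\|^2\le\|p\|^2-\frac{\gamma\kappa|Z|}3+C'\gamma^2 ,
\]
with $C'$ independent of $\gamma$. This is false for small $\gamma$.

\medskip
{\bf Step 3.} By Step 2 and \eqref{per}, $q\le0$ a.e.\ in $(0,1-l)\cup(l,1)$. Since $l\le1/2$, this set has full measure in $(0,1)$. Then \eqref{mean} forces $q=0$ a.e.\fin

\section{Proof of Theorem \ref{T3}.}

The negative part was proved in Section 3.1, so we assume that $E$ is dense in $\Omega$. After translating $P$, we may take $B=\{|x|<a\}$. We write $B(x,h)$ for the open ball of center $x$ and radius $h$. Let $V$ be the space of finite linear combinations of the functions $\chi_\rho$, $\rho\in P$, and let $D=\Omega\cap(P+B)$.

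The open set $D$ has full measure in $\Omega$. Indeed, $\{x\in\Omega:\dist(x,P)>a\}$ is open and disjoint from $E$, so it is empty. Each point of $\{\dist(\cdot,P)=a\}$ lies on the boundary of a ball disjoint from that set. The set therefore has no density points, and it is null.

\subsection{Auxiliary results.}

Although $V$ need not be dense in $L^2(\Omega)$, its exponentials can approximate point masses. Weak convergence of measures is understood against $C(\overline\Omega)$.

\begin{proposition}\label{P5}
Let $F\in V$, $x_0\in E$ and $m>0$. There are $F_h\in V$ such that, as $h\to0$,
\[
(e^{F_h}-e^F)\,dx\rightharpoonup m\,\delta_{x_0},\qquad \|e^{F_h}-e^F\|_1\to m .
\]
\end{proposition}

{\bf Proof of Proposition \ref{P5}.} The set $\{\rho\in P:|\rho-x_0|=a\}$ is a nonempty relatively open subset of a sphere. If $d=1$, put $n=1$ and choose a point $\rho_1$ in it.

If $d\ge2$, put $n=d^2+1$ and choose $\rho_1,\dots,\rho_n$ in it so that no $d+1$ of them lie in a hyperplane. This can be done one point at a time, since finitely many hyperplanes cannot cover an open piece of the sphere. All the spheres $\rho_j+\partial B$ pass through $x_0$. At most $d$ of them pass through any other point $x$, because their centers must lie on the hyperplane bisecting $x$ and $x_0$.

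In both cases put $e_j=(x_0-\rho_j)/a$ and, for small $h>0$,
\[
H_h=\sum_{j=1}^n\big(\chi_{\rho_j+he_j}-\chi_{\rho_j-he_j}\big)\in V .
\]
The $j$-th term is at most $1$, equals $1$ on $B(x_0,h)$, and vanishes outside the shell $\{x:|\,|x-\rho_j|-a|\le h\}$. In particular $|\{H_h\ne0\}|\le Ch$. By the intermediate value theorem, there is $\lambda_h>0$ with
\[
\int_\Omega e^F\big(e^{\lambda_hH_h}-1\big)^+dx=m .
\]
Restricting this integral to $B(x_0,h)$, we get $e^{n\lambda_h}\le Ch^{-d}$.

Set $F_h=F+\lambda_hH_h$. The negative part of $e^{F_h}-e^F$ has mass at most $Ch$, and the positive part has mass $m$. It remains to see that the positive part concentrates at $x_0$.

Fix $\eta>0$. If $d=1$, then $H_h\le0$ a.e.\ outside $B(x_0,h)$ and there is nothing more to prove. If $d\ge2$ and $h$ is small, compactness shows that no point of $\overline\Omega\setminus B(x_0,\eta)$ lies in more than $d$ shells. The mass of the positive part on that set is then at most
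\[
Ch\,e^{d\lambda_h}\le Ch^{1-d^2/n}=Ch^{1/n}\longrightarrow0 .\fin
\]

Fix $\rho_*\in P$. The next result provides the blocks from which the motion will be assembled.

\begin{proposition}\label{P6}
For each $g\in C_c(D)$ there is a constant $C_g$ with the following property. Let $\epsilon\in(0,1]$ and $\sigma,\eta>0$. There exist $v\in L^\infty(0,2\sigma)$ and $r\in C^\infty([0,2\sigma];P)$, with $r=\rho_*$ near both ends, such that the solution operator $U(t)$ of (S3) satisfies
\begin{align}
\|U(2\sigma)f-S(\sigma)e^{\epsilon g}S(\sigma)f\|_\infty&\le\eta\|f\|, && f\in L^2(\Omega),\label{B1}\\
\sup_{0\le t\le2\sigma}\|U(t)f-S(t)f\|_1&\le(C_g\epsilon+\eta)\|f\|_\infty, && f\in L^\infty(\Omega).\label{B2}
\end{align}
\end{proposition}

{\bf Proof of Proposition \ref{P6}.} {\bf Step 1.} Covering the support of $g$ by finitely many balls $\rho+B$, we find $\Phi\in V$ with $\Phi\ge|g|$. The measure $\mu=(e^{\epsilon g}-e^{-\epsilon\Phi})\,dx$ is nonnegative. Its mass and $\|e^{-\epsilon\Phi}-1\|_1$ are at most $C\epsilon$, where $C$ does not depend on $\epsilon$.

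Since $E$ is dense, $\mu$ is a weak limit of finite sums $\sum m_i\delta_{x_i}$ with $x_i\in E$, $m_i>0$ and the same total mass. Starting from $F=-\epsilon\Phi$, we add these masses one after another by Proposition \ref{P5}. Weak convergence is metrizable on bounded sets of measures. A diagonal argument therefore gives $F_n\in V$ with $\|e^{F_n}-e^{-\epsilon\Phi}\|_1\le2\mu(\Omega)$ and
\[
e^{F_n}dx\rightharpoonup e^{\epsilon g}dx,\qquad \|e^{F_n}-1\|_1\le C_g\epsilon .
\]

The kernel of $S(\sigma)e^{F_n}S(\sigma)$ is $\int_\Omega G(\sigma,x,\xi)G(\sigma,\xi,x')e^{F_n(\xi)}d\xi$. The functions $\xi\mapsto G(\sigma,x,\xi)G(\sigma,\xi,x')$, with $x,x'\in\overline\Omega$, form a compact subset of $C(\overline\Omega)$. So these kernels converge uniformly to the kernel of $S(\sigma)e^{\epsilon g}S(\sigma)$. We fix $F=F_n$ with
\begin{equation}\label{half}
\|S(\sigma)(e^F-e^{\epsilon g})S(\sigma)\|_{L^2\to L^\infty}\le\eta/2 .
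\end{equation}

{\bf Step 2.} Write $F=\sum_jc_j\chi_{\rho_j}$. Since $P$ is open and connected, there is a smooth $1$-periodic path $\hat r$ in $P$ that equals $\rho_*$ near the integers and rests at each $\rho_j$ during an interval $J_j\subset(0,1)$. We take the $J_j$ disjoint. Let $\hat v$ be the $1$-periodic function equal to $c_j/|J_j|$ on $J_j$ and to $0$ on the rest of $(0,1)$. For an integer $L\ge1$ put
\[
F^\theta=\int_0^\theta\hat v(L\theta')\,\chi_{\hat r(L\theta')}\,d\theta',\qquad0\le\theta\le1 .
\]
Then $F^1=F$ and $\|F^\theta-\theta F\|_\infty\le C/L$. Since $|e^{\theta F}-1|\le|e^F-1|$, we can fix $L$ so that $\|e^{F^\theta}-1\|_1\le C_g\epsilon+\eta/2$ for all $\theta$.

For $0<\delta<\sigma$ and $t\in[\sigma,\sigma+\delta]$, take
\[
v(t)=\delta^{-1}\hat v\big(L(t-\sigma)/\delta\big),\qquad r(t)=\hat r\big(L(t-\sigma)/\delta\big).
\]
At other times take $v=0$ and $r=\rho_*$. Because $S(\sigma)$ is compact, Proposition \ref{P1} shows that, as $\delta\to0$,
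\[
U(\sigma+\delta\theta)\to e^{F^\theta}S(\sigma),\qquad S(\sigma+\delta\theta)\to S(\sigma)
\]
in the operator norm of $L^2(\Omega)$, uniformly in $\theta$.

For small $\delta$ this gives the bound \eqref{B2} on $[\sigma,\sigma+\delta]$. Before that interval the difference $U(t)f-S(t)f$ is zero. After it, the difference evolves by $S$, and its $L^1$ norm does not increase. Finally, $U(2\sigma)=S(\sigma-\delta)U(\sigma+\delta)$ tends to $S(\sigma)e^FS(\sigma)$ in the norm of operators from $L^2$ to $L^\infty$. With \eqref{half}, this gives \eqref{B1}.\fin

\subsection{Proof of a) and b).}

{\bf Step 1. The motion.} Let $\mathcal C$ be a countable subset of $C_c(D)$ that is dense for the uniform norm. Since $D$ has full measure, \eqref{dens} holds with $g$ restricted to $\mathcal C$. Choose a sequence $(g_k,N_k)_{k\ge0}$ in which every pair $(g,N)$, with $g\in\mathcal C$ and $N$ a positive integer, occurs infinitely often.

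Put $s_k=(1-2^{-k})T$, and divide $[s_k,s_{k+1}]$ into $N_k$ intervals of equal length $2\sigma_k$. On each of them use the block of Proposition \ref{P6} with $g=g_k$, $\epsilon=1/N_k$, $\sigma=\sigma_k$ and $\eta=2^{-k}$. This defines $r\in C^\infty([0,T);P)$, independently of the initial and final states. It also defines bounded controls $v_k$ on $(s_k,s_{k+1})$, which we extend by zero.

\medskip
{\bf Step 2. One correction.} Let $v$ be a bounded control vanishing near $T$, let $y$ be its solution, and put $z=y(T)$. By comparison with $e^{\pm t\|v\|_\infty}S(t)y_0$, we have $z>0$ and $M=\sup_{t\ge T/2}\|y(t)\|_\infty<\infty$.

Fix $(g,N)$, and let $k\to\infty$ along the indices with $(g_k,N_k)=(g,N)$. Let $y_k$ be the solution for the control $v+v_k$. We claim that
\begin{gather}
y_k(T)\to e^gz\quad\text{in }L^2(\Omega),\label{C1}\\
\limsup_k\,\sup_{0\le t\le T}\|y_k(t)-y(t)\|_1\le\|e^gz-z\|_1+C_ge^{\|g\|_\infty}M/N .\label{C2}
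\end{gather}
Indeed, $y_k=y$ on $[0,s_k]$, and $y(t)\to z$ in $L^2$ as $t\to T$. For large $k$ we also have $v=0$ on $(s_k,T)$. Put $f_{k,j}=y_k(s_k+2j\sigma_k)$ for $0\le j\le N$. Since $\sigma_k\to0$, \eqref{B1} and induction on $j$ give
\[
f_{k,j}\to e^{jg/N}z\ \text{ in }L^2(\Omega),\qquad \limsup_k\|f_{k,j}\|_\infty\le e^{j\|g\|_\infty/N}M .
\]
After time $s_{k+1}$ the evolution is free, so $y_k(t)\to e^gz$ in $L^2$, uniformly for $t\in[s_{k+1},T]$. This proves \eqref{C1}, and the bound \eqref{C2} on that interval.

On the block that starts from $f_{k,j}$, \eqref{B2} gives
\[
\|y_k(t)-e^{jg/N}z\|_1\le C_ge^{\|g\|_\infty}M/N+o(1),
\]
uniformly in $t$. Since $|e^{jg/N}-1|\le|e^g-1|$, \eqref{C2} follows.

Taking $v=0$ in \eqref{C1} and using \eqref{dens}, we obtain a).

\medskip
{\bf Step 3. Successive corrections.} Let $y_d\in L^1_+(\Omega)$ and $v^0=0$. Suppose that $v^j$ is bounded and vanishes near $T$. Let $y^j$ be its solution and $z=y^j(T)$.

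By \eqref{dens} and the density of $L^2_+$ in $L^1_+$, choose $g\in\mathcal C$ with $\|e^gz-y_d\|_1<2^{-j}$. Next choose $N$ so that the last term of \eqref{C2} is less than $2^{-j}$. By Step 2, there is $k\ge j$ such that the solution $y^{j+1}$ for the control $v^{j+1}=v^j+v_k$ satisfies
\begin{gather*}
\|y^{j+1}(T)-y_d\|_1<2^{-j},\\
\sup_{0\le t\le T}\|y^{j+1}(t)-y^j(t)\|_1\le\|y^j(T)-y_d\|_1+2^{1-j}.
\end{gather*}
For $j\ge1$, the last right-hand side is at most $2^{2-j}$. So $y^j$ converges in $C([0,T];L^1(\Omega))$ to a function $y$ with $y(T)=y_d$.

On $[0,s_j]$ all the controls $v^i$, $i\ge j$, coincide. They define $v\in L^\infty_{loc}([0,T))$, and $y$ is the corresponding solution on $[0,T)$. This proves b).\fin

\subsection{Proof of c).}

One inclusion is clear, since $v(t)\chi_{r(t)}(x)$ is a bounded potential. For the other, let $g\in C_c(D)$, $\tau>0$ and $n\ge\tau$. Join $n$ blocks of Proposition \ref{P6} with $\epsilon=\tau/n$ and $\sigma=\tau/(2n)$. Let first $\eta\to0$ and then $n\to\infty$. By \eqref{B1} and Theorem \ref{CT}-iii), $e^{\tau(\Delta+g)}$ is a strong limit of solution operators of (S3) over a time interval of length $\tau$.

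Composing as in (A1), we approximate the final state for every potential $w$ that is piecewise constant in time with values in $C_c(D)$. Every $w\in L^\infty(Q_T)$ is a bounded a.e.\ limit of such potentials. The corresponding final states converge in $L^2(\Omega)$, by Duhamel's formula and Gronwall's lemma.\fin

\end{document}
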